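# The Price of Temporal Consistency: A Sharp $4n$ Law for Perceptual Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator has perfect perceptual quality if its output is distributed like the signal. In static problems, this requirement at most doubles the minimal mean squared error (MSE). In causal filtering of a Gauss–Markov signal, the whole output trajectory must have the right law, and the Perceptual Kalman Filter (PKF) of Freirich, Michaeli and Meir comes with no comparable guarantee. We determine what replaces the factor two.

For every $n$-dimensional system with non-expansive dynamics, we give a closed-form recursive perceptual filter whose steady-state error covariance is at most four times that of the Kalman filter in operator norm. Its MSE is therefore within a factor $4n$ of the Kalman MSE. Conversely, we construct systems with one unobserved coordinate on which every causal perceptual filter loses a factor $(4-o(1))n$. For general stable dynamics the worst-case factor is $(4-o(1))n\gamma$, where $\gamma$ measures how far the dynamics are from being non-expansive. Finally, we find the exact optimal error for waves in the limit of small damping. It stays bounded, whereas the error of the PKF can diverge.

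## 1 Introduction

A restored video should be close to the original, and it should also look like a real video. The second demand is commonly formalized as *perfect perceptual quality*: the restored signal must have the same distribution as the source. Blau and Michaeli [2] showed that the two demands conflict, but also that the conflict is limited. Sampling from the posterior has perfect perceptual quality and only doubles the minimal MSE.

Posterior sampling of a trajectory cannot in general be done online, since frames already shown cannot be redrawn. Freirich, Michaeli and Meir [7] formulated the online problem for linear Gaussian systems. They proved that a linear filter is optimal, introduced recursive filters based on *unutilized information*, and solved a subclass, the PKF, in closed form. These results give the error of a specified filter on a specified system. They do not bound it in terms of the Kalman error. We therefore ask:

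<p align="center"><em>What replaces the factor two when restoration is causal?</em></p>

For non-expansive dynamics in dimension $n$, the answer is $4n$, and the constant $4$ is asymptotically exact. The upper bound comes from a new filter that adds noise to the Kalman updates and passes them through a Gaussian buffer. It needs no optimization over time and no knowledge of the horizon. The lower bound holds for all causal filters and rests on an extremal problem for bounded analytic functions. We also solve lightly damped systems exactly, and find that the PKF can lose an unbounded factor already for $n=2$.

**Related work.** The static tradeoff in Wasserstein distance was characterized in [6]. In sequential compression, Salehkalaibar et al. [14] showed that the factor two survives under a per-frame constraint. Under a joint constraint they showed that it can fail, and that it holds approximately for certain low-rate encoders. Later work studies constraints conditioned on past reconstructions [15, 16]; see [3] for a survey. Bicausal transport between Gaussian processes is solved in [1, 8, 9]. Gaussian bicausal couplings correlate only simultaneous noise terms, as the PKF does, whereas our filter is causal in one direction only. We know of no earlier bound on the online price that is uniform over noise and measurement models.

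Two of our tools have precedents. Maintaining an exactly Gaussian internal state is an idea from online vector balancing [4, 11]. The computation in Lemma 3 is a special case of the Richter–Sundberg formula for the local Dirichlet integral [13].

## 2 Preliminaries: The static factor two

Let $x,y$ be random vectors, let $x^*=\mathbb E[x|y]$, and let $P=\operatorname{Cov}(x-x^*)$. If $\hat x$ is computed from $y$ and independent randomness, then $x-x^*$ is orthogonal to $x^*-\hat x$, so

$$\mathbb E[(x-\hat x)(x-\hat x)^\top]=P+\mathbb E[(x^*-\hat x)(x^*-\hat x)^\top].\tag{1}$$

A sample $\hat x\sim p_{x|y}$ has the law of $x$, and its error covariance is $2P$. The factor two cannot be lowered in general, as is seen when $y$ is independent of $x$.

Throughout, $\|\cdot\|$ denotes the Euclidean or operator norm, and $\dagger$ the Moore–Penrose inverse.

## 3 Problem formulation

We use the model of [7]. The state $x_k\in\mathbb R^n$ and the measurements $y_k$ satisfy

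$$x_k=A_kx_{k-1}+q_k,\qquad y_k=C_kx_k+r_k,\qquad k\ge0,$$

with $x_{-1}=0$. The noises $q_k\sim\mathcal N(0,Q_k)$ and $r_k\sim\mathcal N(0,R_k)$ are all independent, and their covariances may be singular. We write $Y_0^k=(y_0,\dots,y_k)$, and similarly for other sequences.

A *perceptual filter* on $[0,T]$ must meet two constraints:

- **Causality:** $\hat x_k$ is a function of $Y_0^k$ and of a random seed independent of the system.
- **Perfect perceptual quality:** $\hat X_0^T$ has the law of $X_0^T$. Equivalently, the increments $J_k=\hat x_k-A_k\hat x_{k-1}$, with $\hat x_{-1}=0$, are independent and $J_k\sim\mathcal N(0,Q_k)$.

**The Kalman filter.** The estimate $x_k^*=\mathbb E[x_k|Y_0^k]$ obeys $x_k^*=A_kx_{k-1}^*+\nu_k$ [10]. The update $\nu_k$, which is the Kalman gain times the innovation, is independent of $Y_0^{k-1}$. With $P_k=\operatorname{Cov}(x_k-x_k^*)$ and $P_{-1}=0$, its covariance is

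$$M_k=A_kP_{k-1}A_k^\top+Q_k-P_k.\tag{2}$$

**The PKF.** The PKF of [7] is the best perceptual filter of the form

$$J_k=\Pi_k\nu_k+w_k,\tag{3}$$

where $\Pi_k$ is a gain matrix and $w_k$ is fresh Gaussian noise.

**The worst-case price.** Call a system *steady* if its matrices are constant (except possibly $Q_0$), $A$ has spectral radius below one, and $P_k$ converges to a limit $P$. For such a system, put

$$d^*=\operatorname{tr}P,\qquad d^{\rm perc}=\liminf_{T\to\infty}\ \inf\ \frac1{T+1}\sum_{k=0}^T\mathbb E\|x_k-\hat x_k\|^2 .$$

The infimum is over all perceptual filters on $[0,T]$. We measure the dynamics by

$$\gamma(A)=\min\{\|G\|:\ G\succeq I,\ AGA^\top\preceq G\}.$$

This is finite for stable $A$, since $G=\sum_{j\ge0} A^j(A^j)^\top$ is feasible. It equals $1$ exactly when $A$ is *non-expansive*, meaning $\|A\|\le1$. For example, it equals $1$ whenever the stationary state covariance is the identity.

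Our object of study is $\kappa(n,\gamma)$, the supremum of $d^{\rm perc}/d^*$ over steady systems of dimension $n$ with $\gamma(A)\le\gamma$ and $d^*>0$.

**Example 1.** A camera pans across white noise, so that $x_k=(\xi_k,\xi_{k-1},\dots,\xi_{k-n+1})$. The $\xi_j$ are independent standard Gaussians for $j\ge0$, and zero for $j<0$. All pixels except the first are observed exactly, so $d^*=1$.

A perceptual output must have the form $(\hat\xi_k,\dots,\hat\xi_{k-n+1})$, and $\hat\xi_k$ is chosen before $\xi_k$ is seen. Every pixel thus has error $2$, and $d^{\rm perc}=2n$. Multiplying the last $n-1$ pixels by $\sqrt\gamma$ gives $d^{\rm perc}=2+2(n-1)\gamma$. The choice $G=\operatorname{diag}(1,\gamma,\dots,\gamma)$ shows that the scaled system has $\gamma(A)\le\gamma$.

## 4 The price of temporal consistency

In Example 1, one missing pixel makes the whole output frame uncorrelated with the true frame, pixel by pixel. Our main result shows that the worst case is asymptotically twice as costly, and no more.

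**Theorem 1.** *For all $n\ge1$ and $\gamma\ge1$,*

$$2+2(n-1)\gamma\ \le\ \kappa(n,\gamma)\ \le\ 2n\gamma+2\sqrt{n\gamma(n\gamma-1)}\ <\ 4n\gamma .$$

*Moreover, $\kappa(n,\gamma)/(n\gamma)\to4$ as $n\to\infty$, uniformly in $\gamma$.*

In particular $\kappa(1,1)=2$, the static factor. The first inequality is Example 1. The upper bound is established in Sec. 4.1, and the matching lower bound in Sec. 4.2. We do not determine the exact value of $\kappa$ for fixed $n\ge2$.

### 4.1 Buffered filters

An *envelope* is a sequence of symmetric matrices $\Lambda_k$, with $\Lambda_{-1}=0$, such that

$$U_k\triangleq\Lambda_k-P_k\succeq0,\qquad \Delta_k\triangleq\Lambda_k-A_k\Lambda_{k-1}A_k^\top\succeq0 .$$

By (2), every envelope satisfies the balance equation

$$A_kU_{k-1}A_k^\top+M_k+\Delta_k=Q_k+U_k.\tag{4}$$

Our filter implements this equation. It stores a buffer $u_k$ with covariance $U_k$. At each step it adds the Kalman update and fresh noise of covariance $\Delta_k$ to the propagated buffer. It then splits the sum into two independent parts: the output increment and the next buffer.

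> **Algorithm 1: Buffered perceptual filter**
>
> **Input:** Kalman updates $\nu_k$ and an envelope $\Lambda_k$.
>
> **Initialize:** $\hat x_{-1}=u_{-1}=0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. **Calculate** $F_k=Q_k(Q_k+U_k)^\dagger$.
> 2. **Sample** $g_k\sim\mathcal N(0,\Delta_k)$ and $w_k\sim\mathcal N(0,Q_k-F_kQ_k)$ independently.
> 3. **Collect** $s_k=A_ku_{k-1}+\nu_k+g_k$.
> 4. **Split** $J_k=F_ks_k+w_k$ and $u_k=s_k-J_k$.
> 5. **Output** $\hat x_k=A_k\hat x_{k-1}+J_k$.

Like the unutilized information of [7], the buffer is independent of the outputs so far. Here, however, its covariance is prescribed and the gains follow from it. The noise $g_k$ makes this possible for every envelope. The following result is proved in App. A.

**Theorem 2.** *For any system and any envelope, Algorithm 1 is a perceptual filter. At every time $k$,*

$$\operatorname{Cov}(x_k-\hat x_k)\preceq4\Lambda_k-P_k,\tag{5}$$

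$$\mathbb E\|x_k-\hat x_k\|^2\le2\operatorname{tr}\Lambda_k+2\sqrt{\operatorname{tr}\Lambda_k\,\operatorname{tr}(\Lambda_k-P_k)}.\tag{6}$$

*The following envelopes are available.*

1. *If $\|A_k\|\le1$ for all $k$, then $\Lambda_k=\max_{j\le k}\|P_j\|\cdot I$ is an envelope.*
2. *Every steady system has an envelope that converges to a matrix of norm at most $\gamma(A)\|P\|$.*

In case 2, the limit has trace at most $n\gamma(A)d^*$. Substituting into (6) gives the upper bound of Theorem 1.

Case 1 allows time-varying and marginally stable systems, and uses no future parameters. It also shows that the factor $n$ arises only when the Kalman error is concentrated in few directions. In operator norm the loss is at most $4$ in every dimension.

### 4.2 A matching lower bound

A *dead-pixel system* consists of a stable matrix $A$ and a unit vector $v$ with $Av\notin\mathbb Rv$. Its other parameters are

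$$Q_k=vv^\top,\qquad C_k=C=I-vv^\top,\qquad R_k=0\qquad(k\ge0).$$

Write $q_k=v\xi_k$. Then $y_k=\sum_{j<k}CA^{k-j}v\,\xi_j$. Since $CAv\ne0$, the measurements $Y_0^k$ carry exactly the information in $\xi_0,\dots,\xi_{k-1}$. Hence $P_k=vv^\top$ and $d^*=1$.

**Theorem 3.** *For every $\varepsilon>0$ there is an $n_0$ with the following property. For all $n\ge n_0$ and all $\gamma\ge1$, some $n$-dimensional dead-pixel system with $\gamma(A)\le\gamma$ has*

$$d^{\rm perc}\ge(4-\varepsilon)\,n\gamma .$$

This completes Theorem 1. When $\gamma=1$, the sequence $\Lambda_k=I$ is an envelope for these systems. So no perceptual filter can improve the constant $4$ in (5) either.

The proof, in App. B, replaces the rigid motion of Example 1 by dispersive motion. New content has a spectral density $\rho$, and its component at frequency $\theta$ stays in the frame for about $n\rho(\theta)$ steps. The total spectrum is then about $n\rho^2$. A flat $\rho$ gives the factor $2$ of Example 1. The factor approaches $4$ for a regularized equilibrium density of a short arc.

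Noiseless measurements are not essential. With $R_k=\sigma^2I$, the proof of the lower bound is unchanged. Also $d^*\to1$ as $\sigma\to0$, because $x_{k-1}$ is a fixed linear function of $Cx_{k-1}$ and $Cx_k$.

### 4.3 An exactly solvable regime: Lightly damped waves

For oscillations and waves we can compute the optimal error of each individual system. Let $A=\beta O$, where $O$ is orthogonal and $0<\beta<1$. Define

$$V(P)=\min\{\operatorname{tr}\Lambda:\ \Lambda\succeq P,\ O\Lambda O^\top=\Lambda\}.\tag{7}$$

**Theorem 4.** *Fix $O$ and $Q\succ0$. Consider steady systems with $A=\beta O$ and process noise covariance $Q$, whose limiting Kalman covariances $P(\beta)$ converge to $P$ as $\beta\to1$. Then*

$$\lim_{\beta\to1}d^{\rm perc}(\beta)=V(P).$$

*If $OPO^\top\ne P$, there is a $c>0$ such that, for $\beta$ near $1$, every perceptual filter of the form (3) has long-run MSE at least $c/(1-\beta^2)$.*

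The proof is in App. C. We always have $\operatorname{tr}P\le V(P)\le n\|P\|$, and the first inequality is an equality exactly when $P$ commutes with $O$. In that case temporal consistency is asymptotically free. In every other case its optimal cost is positive and finite, while the error of the PKF diverges.

The program (7) also appears in quantum information, where $V(P)/\operatorname{tr}P-1$ is called the robustness of asymmetry of $P/\operatorname{tr}P$ [12].

## 5 An analytical demonstration

Consider a periodic texture on $n\ge2$ pixels that moves one pixel per frame. Thus $O$ is the cyclic shift, $A=\beta O$, and $Q_k=I$. All pixels except the first are observed exactly.

The content entering the first pixel was observed one frame earlier, so only its fresh noise is unknown. Hence $P_k=e_1e_1^\top$. A shift-invariant $\Lambda\succeq e_1e_1^\top$ has all diagonal entries at least $1$, and $\Lambda=I$ is feasible. Therefore $V(P)=n$.

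By (2), the first coordinate of $\nu_k$ vanishes. A filter of the form (3) thus adds at least one unit of independent error at every step, and this error decays only by the factor $\beta^2$ per step. Table 1 collects the results.

**Table 1.** Long-run MSE for a moving texture with one dead pixel.

| Filter | Per-frame law correct | Joint law correct | MSE |
|---|---|---|---|
| Kalman | no | no | $1$ |
| Per-frame posterior sampling | yes | no | $2$ |
| PKF | yes | yes | at least $1+1/(1-\beta^2)$ |
| Algorithm 1 with $\Lambda_k=I$ | yes | yes | at most $4n-1$ |
| Optimal perceptual filter | yes | yes | tends to $n$ as $\beta\to1$ |

## References

[1] B. Acciaio, S. Hou and G. Pammer. Entropic adapted Wasserstein distance on Gaussians. arXiv:2412.18794.

[2] Y. Blau and T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.

[3] J. Chen and A. Khisti. An overview of rate-distortion-perception theory. arXiv:2609.15580.

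[4] S. Chewi, P. Gerber, P. Rigollet and P. Turner. Gaussian discrepancy: a probabilistic relaxation of vector balancing. *Discrete Applied Mathematics*, 2022.

[5] P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[6] D. Freirich, T. Michaeli and R. Meir. A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*, 2021.

[7] D. Freirich, T. Michaeli and R. Meir. Perceptual Kalman filters: Online state estimation under a perfect perceptual-quality constraint. arXiv:2306.02400.

[8] M. Gunasingam and T.-K. L. Wong. Adapted optimal transport between Gaussian processes in discrete time. arXiv:2404.06625.

[9] M. Gunasingam and T.-K. L. Wong. Adapted optimal transport between filtered Gaussian processes. arXiv:2604.22159.

[10] R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 82, 1960.

[11] Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.

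[12] M. Piani, M. Cianciaruso, T. R. Bromley, C. Napoli, N. Johnston and G. Adesso. Robustness of asymmetry and coherence of quantum states. *Physical Review A*, 93, 2016.

[13] S. Richter and C. Sundberg. A formula for the local Dirichlet integral. *Michigan Mathematical Journal*, 38, 1991.

[14] S. Salehkalaibar, B. Phan, J. Chen, W. Yu and A. Khisti. On the choice of perception loss function for learned video compression. *NeurIPS*, 2023.

[15] S. Salehkalaibar, B. Phan, L. Cai, J. A. Dick, W. Yu, J. Chen and A. Khisti. Sequential lossy compression with self-adaptive perception loss function. arXiv:2502.10628.

[16] P. A. Stavrou and Z. He. Sequential lossy compression with causal conditional perception. arXiv:2609.08611.

---

# Supplementary Material

App. A analyzes the buffered filter. App. B constructs the systems that attain the constant $4$. App. C treats lightly damped waves.

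## A Analysis of the buffered filter (proof of Thm. 2)

**Perceptual quality.** Let $N_k=Q_k+U_k$. The image of $N_k$ contains that of $Q_k$, so $F_kN_k=Q_k$. The matrix $Q_k-F_kQ_k$ is the conditional covariance of $a$ given $a+b$, for independent $a\sim\mathcal N(0,Q_k)$ and $b\sim\mathcal N(0,U_k)$. It is therefore positive semidefinite, and the algorithm is well defined. The algorithm is causal, and all its variables are centered and jointly Gaussian.

We claim that $J_0,\dots,J_k,u_k$ are independent, with covariances $Q_0,\dots,Q_k,U_k$. This is trivial for $k=-1$. Assume it for $k-1$.

The vectors $J_0^{k-1}$ and $u_{k-1}$ depend only on $Y_0^{k-1}$ and on earlier random draws. Hence $\nu_k,g_k,w_k$ are independent of them and of each other. It follows that $(s_k,w_k)$ is independent of $J_0^{k-1}$, and by (4), $\operatorname{Cov}(s_k)=N_k$. Consequently,

$$\operatorname{Cov}(J_k)=F_kN_kF_k^\top+Q_k-F_kQ_k=Q_k,\qquad \mathbb E[J_ks_k^\top]=F_kN_k=Q_k .$$

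So $u_k=s_k-J_k$ is uncorrelated with $J_k$ and has covariance $N_k-Q_k=U_k$. This proves the claim, and with it perfect perceptual quality.

**Error bounds.** Let $\eta_k=A_k\eta_{k-1}+g_k$, with $\eta_{-1}=0$. By the definition of $\Delta_k$, we have $\operatorname{Cov}(\eta_k)=\Lambda_k$. The sequences $\hat x_k+u_k$ and $x_k^*+\eta_k$ both start at zero and obey the same recursion, driven by $\nu_k+g_k$. They are therefore equal, which gives

$$x_k^*-\hat x_k=u_k-\eta_k .$$

Since $(u-\eta)(u-\eta)^\top\preceq2uu^\top+2\eta\eta^\top$, identity (1) yields

$$\operatorname{Cov}(x_k-\hat x_k)\preceq P_k+2U_k+2\Lambda_k=4\Lambda_k-P_k .$$

The triangle inequality in $L^2$ similarly yields

$$\mathbb E\|x_k-\hat x_k\|^2\le\operatorname{tr}P_k+\big(\sqrt{\operatorname{tr}U_k}+\sqrt{\operatorname{tr}\Lambda_k}\big)^2,$$

which is (6).

**Envelopes.** Case 1 follows from $A_kA_k^\top\preceq I$. For case 2, let $G$ attain $\gamma(A)$, let $\delta_j=\|P_j-P\|$, and set

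$$\Lambda_k=\|P\|\,G+\sum_{j=0}^k\delta_j\,A^{k-j}(A^{k-j})^\top .$$

Then $\Lambda_k\succeq(\|P\|+\delta_k)I\succeq P_k$. Also $\Delta_0=\Lambda_0\succeq0$, and for $k\ge1$,

$$\Delta_k=\|P\|(G-AGA^\top)+\delta_kI\succeq0 .$$

Finally, $\delta_j\to0$ and $\sum_j\|A^j\|^2<\infty$, so $\Lambda_k\to\|P\|G$. ∎

## B Sharpness of the constant (proof of Thm. 3)

Unless a measure is shown, integrals are over the unit circle $\mathbb T$ with normalized arc length $m$. We use two standard facts about a function $g$ in the Hardy space $H^1$ of the unit disc [5]:

$$\int g=g(0),\qquad \int\log|g|\ge\log|g(0)|.$$

Call a polynomial $\psi$ *admissible* if $\psi(0)=0$ and $|\psi|\le1$ on $\mathbb T$. For nonnegative $\mu\in L^1(\mathbb T)$, define

$$\mathcal F(\mu)=\inf_{\psi\ \text{admissible}}\int2\operatorname{Re}(1-\psi)\,\mu .$$

Since $0\le2\operatorname{Re}(1-\psi)\le4$, the functional $\mathcal F$ is monotone and positively homogeneous, and

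$$|\mathcal F(\mu)-\mathcal F(\mu')|\le4\|\mu-\mu'\|_1.\tag{8}$$

### B.1 A frequency-domain bound for all filters

**Lemma 1.** *Every dead-pixel system satisfies $d^{\rm perc}\ge\mathcal F(\mu)$, where $\mu(z)=\|(I-zA)^{-1}v\|^2$.*

*Proof.* Fix $T$ and a perceptual filter. Its increments are $J_k=v\hat\xi_k$, where $\hat\xi_0,\dots,\hat\xi_T$ are independent standard Gaussians. By causality, $\hat\xi_i$ is independent of $\xi_j$ whenever $j\ge i$.

Put $a(z)=\sum_{j=0}^T\xi_jz^j$ and $\hat a(z)=\sum_{j=0}^T\hat\xi_jz^j$. For $z\in\mathbb T$,

$$\psi(z)\triangleq\frac{\mathbb E\big[\hat a(z)\overline{a(z)}\big]}{T+1}=\frac1{T+1}\sum_{j<i}\mathbb E[\hat\xi_i\xi_j]\,z^{i-j}.$$

This is a polynomial with no constant term. Since $\mathbb E|a|^2=\mathbb E|\hat a|^2=T+1$ on $\mathbb T$, Cauchy–Schwarz shows that it is admissible. Moreover,

$$\mathbb E|a-\hat a|^2=2(T+1)\operatorname{Re}(1-\psi).$$

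Let $\tilde x_k=x_k-\hat x_k$ for $k\le T$, and $\tilde x_k=A^{k-T}\tilde x_T$ for $k>T$. Then

$$\sum_{k\ge0}\tilde x_kz^k=\big(a(z)-\hat a(z)\big)(I-zA)^{-1}v .$$

By Parseval's identity,

$$\sum_{k\ge0}\mathbb E\|\tilde x_k\|^2=(T+1)\int2\operatorname{Re}(1-\psi)\,\mu\ \ge\ (T+1)\,\mathcal F(\mu).$$

The terms with $k>T$ contribute at most $4\,\mathbb E\|x_T\|^2\sum_{j\ge1}\|A^j\|^2$. This is bounded uniformly over $T$ and over filters. Dividing by $T+1$ proves the lemma. ∎

### B.2 An extremal spectral density

**Lemma 2.** *The supremum of $\mathcal F(\rho^2)$ over even probability densities $\rho\in L^2(\mathbb T)$ is at least $4$.*

*Proof.* Fix $0<\delta<1/4$. Let $\alpha=\pi\delta$ and $\Gamma=\{e^{i\theta}:|\theta|<\alpha\}$, so that $m(\Gamma)=\delta$. Define

$$\Theta(z)=\frac{(1+z)^2}{1-2z\cos\alpha+z^2},\qquad\text{so that}\qquad \Theta(e^{i\theta})=\frac{1+\cos\theta}{\cos\theta-\cos\alpha}.$$

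Then $\Theta(0)=1$. On the circle, $\Theta\ge1$ on $\Gamma$, and $\Theta<0$ almost everywhere off $\Gamma$. We also have

$$\frac1{\Theta(z)}=1-2(1+\cos\alpha)\frac z{(1+z)^2}.$$

The Koebe function $z/(1+z)^2$ omits $[1/4,\infty)$ in the disc. Hence $\Theta$ omits $(-\infty,0]$ there, and its principal powers are analytic.

The only poles of $\Theta$ are simple ones at $e^{\pm i\alpha}$. So for $0<t<1$ we have $\Theta^t\in H^1$, and

$$W\triangleq|\Theta|^t\quad\text{satisfies}\quad\int W\le\frac{c_\delta}{1-t},\tag{9}$$

where $c_\delta$ depends only on $\delta$.

Let $\rho_t=\mathbf 1_\Gamma\sqrt W$, which is even and square integrable. Since $\operatorname{Re}\Theta^{t/2}$ is nonnegative and equals $\rho_t$ on $\Gamma$,

$$\int\rho_t\le\int\operatorname{Re}\Theta^{t/2}=1 .$$

Normalizing $\rho_t$ can therefore only increase $\mathcal F(\rho_t^2)$. It suffices to bound this quantity from below.

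Take an admissible $\psi$ and put $h=(1-\psi)/2$. Then $h(0)=1/2$, and on $\mathbb T$,

$$\operatorname{Re}h-|h|^2=\tfrac14(1-|\psi|^2)\ge0.\tag{10}$$

The integral we must bound equals $4\mathcal S$, where $\mathcal S=\int_\Gamma W\operatorname{Re}h$.

The function $h(\Theta^t-1)$ lies in $H^1$ and vanishes at the origin, so its integral is zero. On $\Gamma$ we have $\Theta^t=W$, and off $\Gamma$ we have $\Theta^t=We^{\pm i\pi t}$. Take $t$ so close to $1$ that $-\cos\pi t\ge1-\delta$. Using (10),

$$
\begin{aligned}
\mathcal S&\ge\int_\Gamma(W-1)\operatorname{Re}h=\int_{\Gamma^c}\operatorname{Re}\big[h(1-\Theta^t)\big]\\
&\ge\int_{\Gamma^c}\Big[\big(1+(1-\delta)W\big)|h|^2-W|h|\sin\pi t\Big]\\
&\ge\int_{\Gamma^c}(1-2\delta)(1+W)|h|^2-\frac{\sin^2\pi t}{4\delta}\int W .
\end{aligned}
$$

The last step uses $|h|\sin\pi t\le\delta|h|^2+\sin^2(\pi t)/(4\delta)$. By (9), the subtracted term is $O(1-t)$, uniformly in $\psi$.

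Inequality (10) also gives $\delta\mathcal S\ge\int_\Gamma\delta W|h|^2$. Define

$$\omega_t=\begin{cases}\delta W&\text{on }\Gamma,\\ (1-2\delta)(1+W)&\text{off }\Gamma.\end{cases}$$

Add the two bounds on $\mathcal S$. Jensen's inequality and $\int\log|h|\ge\log\frac12$ then give

$$(1+\delta)\mathcal S+O(1-t)\ \ge\ \int\omega_t|h|^2\ \ge\ \exp\int\log\big(\omega_t|h|^2\big)\ \ge\ \frac14\exp\int\log\omega_t .\tag{11}$$

The right side does not depend on $\psi$.

As $t\to1$, we have $\int\log\omega_t\to\int\log\omega_1$ by dominated convergence, because $\log|\Theta|$ is integrable. The function $\Theta^{1/2}$ is at least $1$ on $\Gamma$ and is purely imaginary off $\Gamma$. Therefore

$$\omega_1\ge\tfrac\delta4\,|1+\Theta^{1/2}|^2\ \text{ on }\Gamma,\qquad \omega_1=(1-2\delta)\,|1+\Theta^{1/2}|^2\ \text{ off }\Gamma .$$

Since $1+\Theta^{1/2}\in H^1$ equals $2$ at the origin, we have $\int\log|1+\Theta^{1/2}|^2\ge\log4$. Substituting into (11),

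$$\liminf_{t\to1}\mathcal F(\rho_t^2)\ \ge\ 4\cdot\frac{1-2\delta}{1+\delta}\Big(\frac\delta4\Big)^{\delta}.$$

The right side tends to $4$ as $\delta\to0$. ∎

### B.3 Realization by non-expansive dynamics

For $|a|<1$, let $\tau_a(z)=(1-|a|^2)/|1-\bar az|^2$ be the Poisson kernel.

**Lemma 3.** *Let $f$ be a real polynomial of degree at most $\ell$ with $\int|f|^2=1$. Let $a_1,\dots,a_N$, with $N\ge1$, be points of the open disc that are closed under conjugation, counting multiplicity. Then there is a dead-pixel system of dimension $N+\ell+1$ with $\|A\|\le1$ and*

$$\|C(I-zA)^{-1}v\|^2\ \ge\ |f(z)|^2\sum_{i=1}^N\tau_{a_i}(z),\qquad z\in\mathbb T.\tag{12}$$

*Proof.* Take as state space the functions $p(\zeta)/\prod_i(1-\bar a_i\zeta)$, where $p$ is a real polynomial of degree at most $N+\ell$. With the $H^2$ inner product, this is a real Euclidean space of dimension $N+\ell+1$.

Let $A$ be the backward shift,

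$$(Ag)(\zeta)=\frac{g(\zeta)-g(0)}{\zeta}.$$

It maps the space into itself. It deletes the first Taylor coefficient and shifts the others, so $\|A\|\le1$ and $A^k\to0$.

Let $b_i(\zeta)=(\zeta-a_i)/(1-\bar a_i\zeta)$, $b=b_1\cdots b_N$, and $v=bf$. Then $v$ lies in the state space. Multiplication by each $b_i$ is an isometry of $H^2$, so $\|v\|=1$.

Write $(\partial_zg)(\zeta)=(g(\zeta)-g(z))/(\zeta-z)$. Comparing Taylor coefficients gives $(I-zA)^{-1}v=v+z\,\partial_zv$. By the product rule for $\partial_z$,

$$(I-zA)^{-1}v=b\,(f+z\,\partial_zf)+zf(z)\sum_{i=1}^N\Big(\prod_{j>i}b_j(z)\Big)\,b_1\cdots b_{i-1}\,\partial_zb_i .\tag{13}$$

A direct computation gives

$$(\partial_zb_i)(\zeta)=\frac{1-|a_i|^2}{(1-\bar a_iz)(1-\bar a_i\zeta)}.$$

This is a multiple of the reproducing kernel of $H^2$ at $a_i$. It is therefore orthogonal to $b_iH^2$, and its squared norm is $\tau_{a_i}(z)$.

It follows that the $N$ summands in (13) are orthogonal to each other and to $bH^2$. The first term of (13) lies in $bH^2$. So the squared distance from $(I-zA)^{-1}v$ to $bH^2$ equals the right side of (12).

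The left side of (12) is the squared distance to the smaller space $\mathbb Cv\subset bH^2$, which proves (12). The right side is not identically zero, so $Av\notin\mathbb Rv$. ∎

### B.4 Completing the proof

Fix a small $\varepsilon>0$. By Lemma 2, choose an even density $\rho\in L^2$ with $\mathcal F(\rho^2)\ge4-\varepsilon$. We approximate $\rho$ in $L^2$ in two ways.

First, the Fejér means of $\rho$ are even nonnegative trigonometric polynomials with integral $1$, and they converge to $\rho$. By the Fejér–Riesz theorem, each equals $|f|^2$ for a real polynomial $f$.

Second, the Poisson integrals $\rho^{(r)}=\int\tau_{r\zeta}\,\rho(\zeta)\,dm(\zeta)$ converge to $\rho$ as $r\to1$. Fix $r<1$, draw $\zeta_1,\dots,\zeta_L$ independently from $\rho$, and let

$$\bar\tau_L=\frac1{2L}\sum_{i=1}^L\big(\tau_{r\zeta_i}+\tau_{r\bar\zeta_i}\big).$$

Since $\rho$ is even, $\mathbb E\bar\tau_L=\rho^{(r)}$, and $\mathbb E\|\bar\tau_L-\rho^{(r)}\|_2^2\le\|\tau_r\|_2^2/L$.

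By Cauchy–Schwarz, we can thus fix $r$ and a polynomial $f$, of degree $\ell$ say, such that every large $L$ admits points $\zeta_i$ with

$$\big\||f|^2\bar\tau_L-\rho^2\big\|_1\le\varepsilon .$$

Given a large $n$, let $L=\lfloor(n-\ell-1)/2\rfloor$. Apply Lemma 3 to the points $r\zeta_i$ and $r\bar\zeta_i$, adding the point $0$ if needed to reach dimension $n$. This gives a system $(A,v)$ with $\|A\|\le1$.

For $\gamma\ge1$, let $S=vv^\top+\sqrt\gamma\,C$ and $A_\gamma=SAS^{-1}$. Since $Sv=v$, the pair $(A_\gamma,v)$ is again a dead-pixel system. The choice $G=S^2$ shows that $\gamma(A_\gamma)\le\gamma$. By (12),

$$\|(I-zA_\gamma)^{-1}v\|^2=\|S(I-zA)^{-1}v\|^2\ \ge\ 2L\gamma\,|f(z)|^2\,\bar\tau_L(z).$$

Lemma 1 and (8) now give

$$d^{\rm perc}\ \ge\ 2L\gamma\,(4-5\varepsilon)\ \ge\ (n-\ell-2)(4-5\varepsilon)\,\gamma .$$

The degree $\ell$ depends only on $\varepsilon$. So for all large $n$ the right side is at least $(4-6\varepsilon)n\gamma$, for every $\gamma\ge1$. Renaming $\varepsilon$ completes the proof. ∎

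## C Lightly damped waves (proof of Thm. 4)

**Upper bound.** Let $\Lambda$ be a minimizer of (7) plus $\varepsilon I$. For $\beta$ near $1$ we have $\Lambda\succ P(\beta)$ and

$$Q'\triangleq Q-(1-\beta^2)\Lambda\succ0 .$$

Fix such a $\beta$, and choose $k_0$ so that $U_k=\Lambda-P_k\succeq0$ for all $k\ge k_0$.

Draw $J_0,\dots,J_{k_0}$ and $u_{k_0}\sim\mathcal N(0,U_{k_0})$ independently, without using the measurements. For $k>k_0$, run steps 1–4 of Algorithm 1 with $g_k=0$ and with $Q'$ in place of $Q_k$. By (2) and the invariance of $\Lambda$,

$$AU_{k-1}A^\top+M_k=Q'+U_k .$$

The induction of App. A therefore applies, and the splits produce independent vectors $J_k'\sim\mathcal N(0,Q')$. Using $J_k=Q^{1/2}(Q')^{-1/2}J_k'$ as the output increments gives a perceptual filter.

For $k>k_0$, the remainder $\chi_k=x_k^*-\hat x_k-u_k$ satisfies $\chi_k=A\chi_{k-1}+J_k'-J_k$. Its driving terms are independent, so

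$$\lim_{k\to\infty}\mathbb E\|\chi_k\|^2=\frac{\|Q^{1/2}-(Q')^{1/2}\|_F^2}{1-\beta^2}=O(1-\beta^2).$$

The last step uses the smoothness of the matrix square root at $Q\succ0$. By (1), the long-run MSE is at most

$$\operatorname{tr}P(\beta)+\Big(\sqrt{\operatorname{tr}(\Lambda-P(\beta))}+o(1)\Big)^2=\operatorname{tr}\Lambda+o(1)$$

as $\beta\to1$. Letting $\varepsilon\to0$ gives $\limsup_{\beta\to1} d^{\rm perc}(\beta)\le V(P)$.

**Lower bound.** Fix $\beta$ and any perceptual filter on $[0,T]$. Let $z_k$ be the best linear estimate of $x_k$ from $J_0^k$. Both $q_k$ and $J_k$ are independent of $J_0^{k-1}$. Hence $z_k=Az_{k-1}+H_kJ_k$ for some matrix $H_k$. Define

$$L_k=\operatorname{Cov}(x_k-z_k),\qquad b_k=\mathbb E\|z_k-\hat x_k\|^2,\qquad c_k=\|(H_k-I)Q^{1/2}\|_F^2 .$$

By (1), $L_k\succeq P_k$. Since $\hat x_k$ is linear in $J_0^k$, the MSE at time $k$ equals $\operatorname{tr}L_k+b_k$. Using $L_k=\operatorname{Cov}(x_k)-\operatorname{Cov}(z_k)$, we obtain for $k\ge1$

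$$L_k-\beta^2OL_{k-1}O^\top=Q-H_kQH_k^\top,\qquad b_k-\beta^2b_{k-1}=c_k.\tag{14}$$

Writing $H_kQ^{1/2}=Q^{1/2}+(H_k-I)Q^{1/2}$ shows that

$$\|Q-H_kQH_k^\top\|\le\phi(c_k),\qquad \phi(c)\triangleq2\sqrt{\|Q\|c}+c .$$

The function $\phi$ is increasing and concave.

Let bars denote averages over $k=1,\dots,T$. For fixed $\beta$, both $L_k$ and $b_k$ are bounded uniformly over $k$ and over filters. Averaging (14) therefore gives

$$\bar c=(1-\beta^2)\,\bar b+O(1/T),\qquad \|\bar L-\beta^2O\bar LO^\top\|\le\phi(\bar c)+O(1/T).$$

Choose horizons $T\to\infty$ and filters whose average MSE tends to $d^{\rm perc}(\beta)$. Pass to a subsequence along which $\bar L$ converges. Its limit $L(\beta)$ satisfies

$$L(\beta)\succeq P(\beta),\qquad \operatorname{tr}L(\beta)\le d^{\rm perc}(\beta),$$

$$\|L(\beta)-\beta^2OL(\beta)O^\top\|\le\phi\big((1-\beta^2)\,d^{\rm perc}(\beta)\big).$$

By the upper bound, $d^{\rm perc}(\beta)$ stays bounded as $\beta\to1$. So the matrices $L(\beta)$ are bounded, and each of their limit points is feasible in (7). Hence $\liminf_{\beta\to1} d^{\rm perc}(\beta)\ge V(P)$.

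**Filters of the form (3).** For these filters the differences $\nu_k-J_k$ are independent across time. Hence, for $k\ge1$,

$$\mathbb E\|x_k^*-\hat x_k\|^2\ \ge\ \beta^2\,\mathbb E\|x_{k-1}^*-\hat x_{k-1}\|^2+W_2^2\big(\mathcal N(0,Q),\mathcal N(0,M_k)\big),$$

where $W_2$ is the Wasserstein-2 distance. By (2), $M_k$ tends to $Q+OPO^\top-P$ as $k\to\infty$ and then $\beta\to1$.

If $OPO^\top\ne P$, the last term is therefore at least some $c>0$ for all $\beta$ near $1$ and all large $k$. Iterating the inequality gives a long-run MSE of at least $c/(1-\beta^2)$. ∎
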